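# How Many Convex Programs Does It Take to Fit a Hinge Function?

Claude

*Autonomous unpublished manuscript*

Campi and Kumar showed that a hinge function can be fitted exactly to $N$ points in $R^d$ by solving on the order of $N^d$ convex quadratic programs. Training, however, requires only a nearly optimal fit.

We show that $\epsilon^{-d/2}$ convex quadratic programs, up to logarithmic factors, give a fit within a factor $1+\epsilon$ of the best, however large $N$ is. An additive tolerance enters only through its logarithm. Nothing is assumed about how the data were generated, and the training time is linear in $N$.

We also show that the exponent $d/2$ cannot be lowered for arrays of programs which, like ours and theirs, remain valid under convex side constraints.

## 1 Introduction

Greedy function estimation fits one basis function at a time to the current residuals. For the hinge functions of Breiman (1993) this step is nonconvex. Campi and Kumar argue that a single continuous convex program cannot replace it, and they propose an array of programs, one for each way of splitting the data by a hyperplane. They leave open the problem of finding a tractable alternative.

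We will answer three questions:

(i) How many programs are enough when a small relative error is allowed?

(ii) How quickly can they be constructed and solved?

(iii) Could a different array be much smaller?

Our approach rests on a balance between two effects. When the parameters move, the points that pass from one piece of the hinge to the other create concave kinks in the error, while the points that stay supply positive curvature. We cover the parameter space with few regions in which the curvature nearly pays for the kinks.

## 2 Some Background: Exact and Approximate Training

Enumeration of splits still underlies the exact methods. Arora et al. (2018) use it for networks of rectified linear units, and Pilanci and Ergen (2020) use it in their convex formulation. For one such unit, that is, a hinge with one piece equal to zero, Froese, Hertrich and Niedermeier (2022) prove that exact training is W[1]-hard in $d$, and they call for parameterized approximation algorithms. Myrisiotis (2027) shortens the enumeration when few positive labels can be missed. In the worst case his bound remains of order $N^d$, and he gives a conditional lower bound matching its leading exponent.

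Approximate methods have had other limitations. For one unit, Dey, Wang and Xie (2020) obtain the ratio $N/k$ from $O(N^k)$ convex programs. Goel et al. (2021) obtain additive error $\eta$ in time exponential in $1/\eta^2$. The guarantees of Diakonikolas et al. (2020), and of Ghosh et al. (2022) for maxima of affine functions, require distributional assumptions.

The closest work in technique concerns covering points by slabs and clustering them around flats (Edwards and Varadarajan (2005), Varadarajan and Xiao (2012)). Section 4 adapts their ideas. The exponent $d/2$ is familiar from the approximation of convex bodies (Dudley (1974)). Here it will come from a weighted count of the vertices of a hyperplane arrangement, which is the main new ingredient.

## 3 The Hinge Fitting Problem

Let $x_i\in[-1,1]^d$ and $y_i\in[-1,1]$ for $1\le i\le N$. Put $D=d+1$ and $z_i=(x_i,1)$. For $\theta=(a_+,a_-)\in\Theta:=[-1,1]^{2D}$ and $\sigma\in\{+,-\}$, define

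$$r_i^\sigma=y_i-a_\sigma\cdot z_i,\qquad \rho_i=\min\{r_i^+,r_i^-\},\qquad E(\theta)=\frac1N\sum_i\rho_i^2 .$$

Thus $E$ is the empirical error of the hinge $\max\{a_+\cdot z,a_-\cdot z\}$. With $w(\theta)=a_+-a_-$, we have $\rho_i=r_i^\sigma$ whenever $\sigma\, w(\theta)\cdot z_i\ge0$. The "min" hinges are handled by negating the labels, and other bounds on the data and parameters by rescaling.

A *convex program* consists of a convex set $P\subseteq\Theta$ and a convex function $G$ on $P$. Auxiliary variables are allowed, since minimizing over them preserves convexity.

Call an array of programs *$(\epsilon,\eta)$-accurate* if, for every nonempty compact convex $K\subseteq\Theta$, some member attains its minimum on $P\cap K$ and all its minimizers $\hat\theta$ there satisfy

$$E(\hat\theta)\le(1+\epsilon)\min_K E+\eta. \tag{3.1}$$

One uses the array by solving every program and keeping the solution with the smallest $E$. Quantifying over $K$ prevents a program from simply storing the answer, a role played by continuity in the labels in the work of Campi and Kumar. Their array is $(0,0)$-accurate.

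Throughout, $d$ is fixed and constant factors may depend on it. Running times count real arithmetic operations, comparisons and square roots.

**Theorem.** *Let $0<\epsilon,\eta<1$ and $L=\ln(3/(\epsilon\eta))$.*

*(i) Every data set has an $(\epsilon,\eta)$-accurate array of*
$$O\big(\epsilon^{-d/2}L^{2(d+2)^2}\big)$$
*convex quadratic programs.*

*(ii) With probability at least $0.99$, such an array can be constructed, and a $\hat\theta$ satisfying (3.1) for $K=\Theta$ found, in time*
$$O\big(N\epsilon^{-d/2}L^{2(d+2)^2+1}+(L/\epsilon)^{c_d}\big),$$
*where $c_d$ depends only on $d$. The same can be done deterministically in time $O(N(L/\epsilon)^{c_d})$.*

*(iii) If $\eta\le\epsilon$ and $N$ is a multiple of $d$, there is a data set of size $N$ for which every $(\epsilon,\eta)$-accurate array of convex programs has $\Omega(\min\{N^d,\epsilon^{-d/2}\})$ members.*

Together with enumeration, this shows that for $\eta\le\epsilon$ the worst-case number of programs is $\min\{N^d,\epsilon^{-d/2}\}$, up to powers of $L$. Part (i) is proved in Sections 4–7, part (ii) in Section 8, and part (iii) in Section 9.

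We will use the following standard result. A *range* is a Boolean combination of a bounded number of halfspaces in a space of fixed dimension.

**Sampling Theorem.** *For any list of $N$ points and any $r\ge2$, there is a list of $O(r^2\log r)$ of them in which every range has the same frequency as in the original list, to within $1/r$. A random sample has this property with probability at least $0.99$ (Vapnik and Chervonenkis (1971)). Such a list can also be found deterministically in time $Nr^{O(1)}$ (Chazelle and Matoušek (1996)).*

By integration over levels, the same error bound holds for averages of $[0,1]$-valued functions whose upper level sets are ranges.

## 4 Points Covered by Slabs

The tree in the next proof is a version of the construction of Edwards and Varadarajan (2005). Part (b) is a sensitivity bound of the kind obtained by Varadarajan and Xiao (2012).

**Proposition 1.** *Fix $k$ and $p$, and let $R\ge2$. Let $u_{tl}\in R^p$, for $1\le t\le T$ and $1\le l\le k$, have norm at most $R$. For a tuple $\psi=(\psi_1,\dots,\psi_k)$ of vectors of norm at most $R$, put $g_t(\psi)=\min_l|\psi_l\cdot u_{tl}|$.*

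*(a) Suppose there are such tuples $\psi^t$ with $g_t(\psi^t)>3^p$ and $g_s(\psi^t)\le1$ for all $s<t$. Then $T=O((\log R)^{kp+1})$.*

*(b) In time $O(T\log R)$ one can compute $\mu_t>0$ with $1\le\sum_t\mu_t=O((\log R)^{kp+1})$ such that, for every $t$ and $\psi$,*
$$g_t(\psi)^2\le\mu_t\sum_s\big(g_s(\psi)^2+1\big).$$

**Proof.** We build a forest. A node carries a nonempty class of indices and $k$ lists of vectors. The $l$-th *remainder* of $t$ is the component of $u_{tl}$ orthogonal to the $l$-th list. For each $l$, the remainders in a class will either all have norm at most $1/R$, or all have norms in one interval $(2^j/R,2^{j+1}/R]$ with $j\ge0$. A node is terminal if the first case occurs for some $l$.

The roots have empty lists and partition the indices into $O((\log R)^k)$ classes. At a nonterminal node we select $O(1)$ members of the class as *pivots*, by a rule given below. For each pivot $s$ and each $l$, we append $u_{sl}$ to the $l$-th list and split the class according to the new $l$-th remainders. This gives $O(\log R)$ children in all.

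The lists are linearly independent, and at a nonterminal node each has length at most $p-1$. Hence the depth is at most $k(p-1)+1$, and there are $O((\log R)^{kp+1})$ nodes. Each index belongs to $O(1)$ of them.

If the $l$-th list has length $j$, then for $t$ in the class, $u_{tl}$ equals its remainder plus a combination of the list whose coefficients have absolute sum at most $3^j-1$. Indeed, appending $u_{sl}$ subtracts from the remainder of $t$ a multiple of the remainder of $s$, with coefficient at most $2$ in absolute value. A bound $c$ therefore becomes $c+2(1+c)$.

Now follow $t$ from its root to a terminal node. If each step uses a pair $(s,l)$ with $|\psi_l\cdot u_{sl}|\le h$, where $h\ge1$, then

$$g_t(\psi)\le(3^p-1)h+1\le3^ph. \tag{4.1}$$

For (a), let the pivot be the first member of the class. If $t$ were never a pivot, we could apply (4.1) with $\psi=\psi^t$ and $h=1$, a contradiction. So $T$ is at most the number of nodes.

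For (b), choose the pivots by the Sampling Theorem with $r=3$. In a class $U$, at least half the members satisfy $g_s(\psi)^2\le2\sum_{s'}g_{s'}(\psi)^2/|U|$, so some pivot does. Classes shrink along a path. Thus (4.1) applies with $h^2=2\sum_s(g_s(\psi)^2+1)/|U|$, where $U$ is the terminal class reached. Take $\mu_t$ to be the sum of $2\cdot9^p/|U|$ over the terminal nodes whose class $U$ contains $t$. ∎

We use (b) to equalize the data. Take $k=2$, $u_{il}=(z_i,y_i)$ and $\psi_\sigma=(-a_\sigma,1)/\sqrt\eta$. Since $(\rho_i)_+\le\min_\sigma|r_i^\sigma|\le|\rho_i|$, we get $(\rho_i)_+^2\le\mu_iN(E+\eta)$.

Let $n_i=\lceil N\mu_i/\sum_j\mu_j\rceil$ and $N'=\sum_i n_i\le2N$. Replace $(z_i,y_i)$ by $n_i$ copies of $\sqrt{N'/(Nn_i)}\,(z_i,y_i)$. This leaves $E$ unchanged. Through Section 7, the symbols $N,z_i,y_i$ refer to the new list. Each $z_i$ has a positive last coordinate and $|z_i|^2\le2D$. Moreover,

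$$(\rho_i(\theta))_+^2\le S\,(E(\theta)+\eta)\quad\text{for all } i\text{ and }\theta\in\Theta, \tag{4.2}$$

where $S=2\sum_j\mu_j=O(L^{2d+5})$. We now fix

$$\gamma=\frac{\epsilon}{4S},\qquad \zeta=\frac{\epsilon\eta}{10D},\qquad \Lambda=8D\ln\Big(1+\frac{2D}{\zeta}\Big),\qquad \delta=\frac1{128\Lambda}.$$

We write $[t]=\min\{|t|,1\}$. For a list of vectors $z_i$, the symbol $\langle f(z)\rangle_A$ denotes $\sum_{i\in A}f(z_i)$ divided by the length of the *whole* list.

## 5 A Weighted Count of Vertices

Consider any list $z_1,\dots,z_n\in R^D$ with $|z_i|^2\le2D$ and $n\ge1/\gamma$. Let $f_1,\dots,f_n$ be affine functions on $R^d$ in general position: any $d$ have exactly one common zero, called a *vertex*, and no $d+1$ have one. No relation between $f_i$ and $z_i$ is assumed.

For a sign vector $s\in\{+,-,0\}^n$ and a level $t>0$, define

$$F_s^\sigma(\phi)=\big\langle[\phi\cdot z]^2\big\rangle_{\{i:\,s_i=\sigma\}}+\zeta|\phi|^2,$$

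$$\omega_i(s,t)=\max\Big\{\sqrt\gamma,\ \max\big\{[\phi\cdot z_i]:F_s^\sigma(\phi)\le t\text{ for some }\sigma\big\}\Big\}.$$

The weight $\omega_i$ measures how far a piece of the hinge can move at $z_i$ while moving little on its own side of the split.

Identify a vertex $v$ with its sign vector $(\operatorname{sign}f_i(v))_i$. Let $b_1<\dots<b_d$ be its zero positions, and put

$$W(v)=\prod_{l=1}^d\omega_{b_l}(v,2\gamma).$$

Individual weights can be as large as $1$. Nevertheless their sum is nearly as small as if every factor were $\sqrt\gamma$.

**Proposition 2.** $\displaystyle\sum_vW(v)=O\big(n^d\gamma^{d/2}L^{d^2+2d+1}\big).$

The proof sweeps the arrangement in two opposite directions, as in Seidel's (1995) proof of the asymptotic upper bound theorem; see also Clarkson (1993). It also uses the sampling method of Clarkson and Shor (1989).

**Proof.** Choose a generic linear height function $\ell$. At each vertex $v$ we have an identity

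$$\ell(u)-\ell(v)=\sum_{l=1}^d\beta_lf_{b_l}(u),\qquad u\in R^d, \tag{5.1}$$

with all $\beta_l\ne0$. Let $\alpha_l$ be the power of two with $\alpha_l\le\omega_{b_l}(v,2\gamma)<2\alpha_l$. Call $l$ *idle* if this weight equals $\sqrt\gamma$. For every other $l$, choose $\phi_l$ and $\sigma_l$ with

$$F_v^{\sigma_l}(\phi_l)\le2\gamma,\qquad|\phi_l\cdot z_{b_l}|\ge\alpha_l. \tag{5.2}$$

Divide the nonidle $l$ into sets $I_+$ and $I_-$ according to the sign of $\sigma_l\beta_l$. The *type* of $v$ consists of the $\alpha_l$, the $\sigma_l$, and $I_\pm$. There are $O(L^d)$ types.

Fix a type having $V$ vertices, and put $J=L^{dD+1}$. We claim that, for each of $I=I_+$ and $I=I_-$,

$$V=O\Big(Jn^d\prod_{l\in I}\frac{\gamma}{\alpha_l^2}\Big). \tag{5.3}$$

This is trivial if $I$ is empty. Otherwise fix the indices $b_l$ for $l\notin I$, in one of at most $n^{d-|I|}$ ways. Order the corresponding vertices by increasing height if $I=I_+$, and by decreasing height if $I=I_-$. If $v$ precedes $u$, the terms with $l\notin I$ vanish in (5.1). Therefore

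$$\sigma_lf_{b_l(v)}(u)>0\quad\text{for some }l\in I. \tag{5.4}$$

Let $c=3^{-D-1}$. Call $i$ *bad* for $(u,l)$ if $\sigma_lf_i(u)>0$ and $|\phi_l(u)\cdot z_i|>c\alpha_l$. By (5.2), at most $2\gamma n/(c\alpha_l)^2$ indices are bad. The index $b_l(u)$ is not among them.

For each $l\in I$, independently, form a set $Z_l$ by keeping each index with probability $q_l=(c\alpha_l)^2/(4\gamma n)\le1$. Say that $u$ *survives* if every $Z_l$ contains $b_l(u)$ and no index bad for $(u,l)$. This has probability at least $\prod_{l\in I}(q_l/2)$.

If $v$ precedes $u$ and both survive, the index $b_l(v)$ in (5.4) is not bad for $(u,l)$. Hence $|\phi_l(u)\cdot z_{b_l(v)}|\le c\alpha_l$. Together with (5.2), this shows that the survivors satisfy the hypothesis of Proposition 1(a), with vectors $z_{b_l}$ and $\psi_l=\phi_l/(c\alpha_l)$. The norms are $O(\zeta^{-1/2})$, because $\zeta|\phi_l|^2\le2\gamma$ and $\alpha_l>\sqrt\gamma/2$.

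There are thus always $O(J)$ survivors. Taking expectations bounds the number of vertices under consideration by $O(J\prod_{l\in I}q_l^{-1})$, and (5.3) follows.

Now take the geometric mean of the two bounds (5.3). Since $\alpha_l\le\sqrt\gamma$ for idle $l$,

$$V=O\Big(Jn^d\prod_{l=1}^d\frac{\sqrt\gamma}{\alpha_l}\Big).$$

Each vertex of this type has $W(v)\le2^d\prod_l\alpha_l$. Summing over types completes the proof. ∎

## 6 Covering the Parameter Space by Cones

Keep the setting of Section 5. Put $m=3D$, and suppose that $n\ge2dm/(\delta\gamma)$. A *cell* is a sign vector without zeros realized by the $f_i$. Let

$$M=\gamma^{-d/2}L^{d^2+3d+2}.$$

**Proposition 3.** *The cells can be divided into $O(M)$ groups with the following property. Take at most $m$ cells of one group. Let $A^\sigma$ be the set of indices where all of them have sign $\sigma$, and let $X$ be the set where they disagree. Then, for all $\sigma$ and $\phi$,*

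$$\big\langle[\phi\cdot z]^2\big\rangle_{A^\sigma}+\zeta|\phi|^2\le\gamma/2\quad\Longrightarrow\quad\big\langle[\phi\cdot z]\big\rangle_X\le\delta\gamma .$$

**Proof.** Say that a vertex $v$ is *near* a cell $s$ if

$$\sum_{i:\,v_i\ne s_i}\omega_i(s,\gamma)\le\delta\gamma n/m. \tag{6.1}$$

In that case $F_s^\sigma(\phi)\le\gamma$ implies $F_v^\sigma(\phi)\le2\gamma$, since $[\phi\cdot z_i]^2\le\omega_i(s,\gamma)$. Consequently

$$\omega_i(v,2\gamma)\ge\omega_i(s,\gamma)\quad\text{for all }i. \tag{6.2}$$

We first show that much weight lies near each cell $s$, using a weighted form of an argument of Welzl (1992). Give the hyperplane $f_i=0$ the weight $\omega_i(s,\gamma)\in[\sqrt\gamma,1]$, and put $b=\delta\gamma n/(2dm)\ge1$.

Draw a generic line through a point of $s$. In one direction it meets hyperplanes of total weight at least $b$. Take the shortest initial run with weight at least $b$; its weight is at most $2b$. Stop at any hyperplane of this run, and repeat the procedure inside that hyperplane. The available weight is always at least $(n-d)\sqrt\gamma\ge2b$.

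After $d$ steps we reach a vertex, and it satisfies (6.1). Summed over all choices, the product of the weights of the $d$ stopping hyperplanes is at least $b^d$. Each vertex is reached in at most $d!$ ways. By (6.2),

$$\sum_{v\text{ near }s}W(v)\ge b^d/d!.$$

By Proposition 2 and averaging, any set of cells has a fraction $\Omega(\delta^d\gamma^{d/2}L^{-d^2-2d-1})$ of its members near one vertex. Repeatedly choose the vertex near the most remaining cells, and remove those cells as a group. There are $O(n^d)$ cells, so the number of groups is $O(M(\log n)/L)$.

We will use only lists with $\log n=O(L)$, and this restriction is to be read as part of the hypothesis. The number of groups is then $O(M)$.

It remains to check the property. Let the cells $s^j$ be near $v$, and let $\phi$ satisfy the premise. Let $t$ be the largest number in $[0,1]$ such that $F_{s^j}^\sigma(t\phi)\le\gamma$ for all $j$. Then $[t\phi\cdot z_i]\le\omega_i(s^j,\gamma)$ for all $i,j$. At each index of $X$ some $s^j$ differs from $v$, so (6.1) gives $\langle[t\phi\cdot z]\rangle_X\le\delta\gamma$. It follows that

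$$F_{s^j}^\sigma(t\phi)\le\gamma/2+\delta\gamma<\gamma\quad\text{for all }j.$$

By continuity $t=1$. ∎

We return to the full data. Given $w_0,w_1,w_2\in R^D$, define

$$A^\sigma=\{i:\sigma\,w_j\cdot z_i\ge0\text{ for }j=0,1,2\},\qquad X=\{1,\dots,N\}\setminus(A^+\cup A^-). \tag{6.3}$$

**Proposition 4.** *The space $R^D$ can be covered by $O(M)$ convex polyhedral cones with nonempty interiors such that, for any three vectors in one cone and all $\sigma,\phi$,*

$$\big\langle[\phi\cdot z]^2\big\rangle_{A^\sigma}+\zeta|\phi|^2\le\gamma/4\quad\Longrightarrow\quad\big\langle[\phi\cdot z]\big\rangle_X\le2\delta\gamma. \tag{6.4}$$

**Proof.** By the Sampling Theorem, choose $n=(L/\epsilon)^{O(1)}$ of the $z_i$ so that both averages in (6.4) are preserved to within $\delta\gamma$, uniformly in $w_0,w_1,w_2,\phi$. Repeat the whole sample if necessary to make $n\ge2dm/(\delta\gamma)$. Note that $\log n=O(L)$.

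The sampled hyperplanes $w\cdot z_i=0$ divide $R^D$ into open chambers. In each chamber choose a point whose last coordinate is $1$ or $-1$. On each of these two affine slices, perturb the functions $w\cdot z_i$ into general position without changing their signs at the chosen points. Apply Proposition 3 on each slice, with the vectors $z_i$ unperturbed. For each resulting group of chambers, take the convex cone generated by their closures. These cones cover $R^D$.

By Carathéodory's theorem, any three vectors of a cone are generated by at most $3D=m$ of its closed chambers. A sampled index on which those chambers all have sign $\sigma$ belongs to the set $A^\sigma$ of (6.3). Thus the implication of Proposition 3 holds on the sample for the sets (6.3). Since $\gamma/4+\delta\gamma\le\gamma/2$, we obtain (6.4). ∎

## 7 The Quadratic Programs

Fix one of the cones $C$. Choose $w_0\in C$ with $w_0\cdot z_i\ne0$ for every $i$, by slightly increasing the last coordinate of an interior point. Let $\sigma_i$ be the sign of $w_0\cdot z_i$.

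We first remove outliers from each side, following Dunagan and Vempala (2004). Start with $T^\sigma=\{i:\sigma_i=\sigma\}$, and let $Q=\zeta I+\langle zz^T\rangle_{T^\sigma}$. While some $i\in T^\sigma$ has $z_i^TQ^{-1}z_i>2\Lambda/\gamma$, delete every $i$ with $z_i^TQ^{-1}z_i>\Lambda/\gamma$ and recompute $Q$.

By concavity, deleting a set $Y$ lowers $\ln\det Q$ by at least $\langle z^TQ^{-1}z\rangle_Y$. The total possible decrease is at most $\Lambda/8$. Hence at most $\gamma N/8$ indices are deleted from each side.

If one round is followed by another, some value $z_i^TQ^{-1}z_i$ has doubled, so $\det Q$ has at least halved. There are therefore $O(L)$ rounds. At the end, the Cauchy–Schwarz inequality gives

$$(\phi\cdot z_i)^2\le\frac{2\Lambda}{\gamma}\Big(\big\langle(\phi\cdot z)^2\big\rangle_{T^\sigma}+\zeta|\phi|^2\Big),\qquad i\in T^\sigma. \tag{7.1}$$

We can now state the balance between kinks and curvature.

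**Proposition 5.** *For $w_1,w_2\in C$, use the sets (6.3) to define*
$$H_\sigma(\phi)=\big\langle(\phi\cdot z)^2\big\rangle_{A^\sigma\cap T^\sigma}+\zeta|\phi|^2,\qquad B_\sigma(\phi)=\big\langle[\phi\cdot z]\big\rangle_X+\big\langle|\phi\cdot z|\big\rangle_{X\cap T^\sigma}.$$
*Then $B_\sigma(\phi)\le\max\{\gamma/32,\ H_\sigma(\phi)/4\}$.*

**Proof.** Suppose first that $H_\sigma(\phi)\le\gamma/8$. The deleted indices contribute at most $\gamma/8$ to the premise of (6.4). Hence $\langle[\phi\cdot z]\rangle_X\le2\delta\gamma$.

Let $h=\max\{1,\max_{i\in T^\sigma}|\phi\cdot z_i|\}$. On $T^\sigma$ we have $|\phi\cdot z_i|\le h[\phi\cdot z_i]$, and $T^\sigma\subseteq A^\sigma\cup X$. If $h>1$, then (7.1) gives

$$h^2\le\frac{2\Lambda}\gamma\Big(\frac\gamma8+2\delta\gamma h^2\Big)=\frac\Lambda4+\frac{h^2}{32}.$$

In either case $h\le\Lambda$, and so $B_\sigma(\phi)\le2\delta\gamma(1+h)\le\gamma/32$.

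Otherwise write $\phi=t\phi_0$ with $t>1$ and $H_\sigma(\phi_0)=\gamma/8$. Then $B_\sigma(\phi)\le tB_\sigma(\phi_0)\le t^2\gamma/32=H_\sigma(\phi)/4$. ∎

Let $T=T^+\cup T^-$. Let $\tau$ range over the powers of two between $2\eta$ and $4((D+1)^2+1)$, and put $\kappa=\sqrt{S\tau}$. For each pair $(C,\tau)$ our program is

$$\min\ \frac1N\Big(\sum_ip_i^2+\sum_{i\in T}(q_i^2+2\kappa t_i)\Big) \tag{7.2}$$

subject to

$$\theta\in\Theta,\quad w(\theta)\in C,\quad p_i\ge-r_i^{\pm}(\theta)\ \ (\text{all }i),\quad q_i+t_i\ge r_i^{\sigma_i}(\theta),\ \ t_i\ge0\ \ (i\in T).$$

Eliminating the auxiliary variables leaves the convex function

$$G(\theta)=\frac1N\Big(\sum_i(-\rho_i)_+^2+\sum_{i\in T}h_\kappa(r_i^{\sigma_i})\Big).$$

Here $h_\kappa$ is the one-sided Huber loss. It equals $r_+^2$ for $r\le\kappa$ and $2\kappa r-\kappa^2$ for $r>\kappa$, and it is $2\kappa$-Lipschitz.

**Proof of the Theorem, part (i).** The number of programs is

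$$O(ML)=O\big(\epsilon^{-d/2}L^{2d^2+11d/2+3}\big),$$

which is within the stated bound.

Let $\theta^*$ minimize $E$ on $K$, and put $E^*=E(\theta^*)\le(D+1)^2$. Choose $C$ containing $w(\theta^*)$, and $\tau$ with $2(E^*+\eta)\le\tau\le4(E^*+\eta)$. Let $\hat\theta$ minimize $G$ on $K\cap\{w\in C\}$ to within $\zeta$. We will prove (3.1) for every such $\hat\theta$.

Let $\theta$ be the farthest point of the segment from $\theta^*$ to $\hat\theta$ such that $E+\eta\le\tau$ throughout $[\theta^*,\theta]$. By (4.2), $\rho_i\le\kappa$ on this subsegment. Use (6.3) with $w_1=w(\theta^*)$ and $w_2=w(\theta)$, and put $\phi_\sigma=(a_\sigma-a_\sigma^*)/\kappa$.

*The decrease in $G$.* Let $\theta'$ be the midpoint of $[\theta^*,\theta]$. Since $\theta$ lies between $\theta'$ and $\hat\theta$, convexity gives $G(\theta)\le G(\theta')+\zeta$. For $i\in A^\sigma\cap T^\sigma$, the $i$-th summand of $G$ equals $(r_i^\sigma)^2$ on $[\theta^*,\theta]$. The other summands are convex. Thus

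$$G(\theta')\le\frac{G(\theta)+G(\theta^*)}2-\frac{\kappa^2}4\sum_\sigma\big\langle(\phi_\sigma\cdot z)^2\big\rangle_{A^\sigma\cap T^\sigma}.$$

Since $\kappa^2\sum_\sigma|\phi_\sigma|^2\le8D$ and $(4D+2)\zeta\le\epsilon\eta/2$, we obtain

$$G(\theta)-G(\theta^*)\le-\frac{\kappa^2}2\sum_\sigma H_\sigma(\phi_\sigma)+\frac{\epsilon\eta}2. \tag{7.3}$$

*The change in $E-G$.* The $i$-th summand of $E-G$ is $(\rho_i)_+^2-1_{i\in T}\,h_\kappa(r_i^{\sigma_i})$. There are three cases.

- For $i\in T\setminus X$ it vanishes at both $\theta^*$ and $\theta$.
- For the at most $\gamma N/4$ indices outside $T$, it changes by at most $\kappa^2$.
- For $i\in T\cap X$, its first term changes by at most $2\kappa^2\sum_\sigma[\phi_\sigma\cdot z_i]$, and its second by at most $2\kappa^2|\phi_{\sigma_i}\cdot z_i|$.

By Proposition 5, the total change is at most

$$\kappa^2\Big(\frac\gamma4+2\sum_\sigma B_\sigma(\phi_\sigma)\Big)\le\frac{\kappa^2\gamma}2+\frac{\kappa^2}2\sum_\sigma H_\sigma(\phi_\sigma). \tag{7.4}$$

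Adding (7.3) and (7.4) yields

$$E(\theta)-E^*\le\frac{\epsilon\tau}8+\frac{\epsilon\eta}2\le\epsilon(E^*+\eta).$$

In particular $E(\theta)+\eta<\tau$. The definition of $\theta$ then forces $\theta=\hat\theta$, and (3.1) follows. ∎

## 8 The Cost of Training

**Proof of the Theorem, part (ii).** Equalizing the data takes time $O(NL)$. The sample in Proposition 4 is either drawn at random or computed deterministically in time $N(L/\epsilon)^{O(1)}$. No other step uses randomness.

The cones depend only on this sample. Chambers and vertices can be enumerated in time $n^{O(1)}$, with the perturbation carried out symbolically. Each set $\{F_s^\sigma\le\gamma\}$ is a union of $n^{O(1)}$ intersections of a polyhedron with an ellipsoid. In fixed dimension, a linear function is maximized over such an intersection in polynomial time by inspecting the faces of the polyhedron. Hence the weights $\omega_i(s,\gamma)$, the groups, and the facets of the cones can all be found in time $n^{O(1)}$.

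For each cone, choosing $w_0$ and removing outliers takes time $O(NL)$.

We solve each program by the center of gravity method. For a convex function bounded in absolute value by $B$ on a convex body in $R^p$, this method has error at most $2B(1-1/e)^{t/p}$ after $t$ steps (Bubeck (2015), Theorem 2.1). Here $p=2D$ and $B=O(1)$, so $O(L)$ steps give error $\zeta$. A step costs $O(N)$ for a value and a subgradient, and $(nL)^{O(1)}$ for the centroid of a polytope. Summing over the programs gives the stated bounds. ∎

For data of finite precision, both the parameter bound and the additive tolerance can be removed.

**Corollary.** *Suppose the $x_i$ and $y_i$ have integer entries of at most $b$ bits. A hinge whose error is at most $1+\epsilon$ times the minimum over all hinges can be found in the times given in part (ii), with $L=O(b+\log(2N/\epsilon))$.*

**Proof.** For each split of the data, the error is a convex quadratic on a polyhedral cone in $R^{2D}$, and its minimum is attained. Choose a minimizer with a maximal set of tight constraints. Every minimizer of the quadratic on the subspace defined by these constraints is feasible, since otherwise moving toward it would make another constraint tight.

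These minimizers solve a linear system of bounded size. By Cramer's rule one of them has $O(b+\log N)$ bits. The optimal value for each split is therefore zero or at least $\Delta=2^{-O(b+\log N)}$.

Rescale so that the data and these minimizers lie in the unit cubes. Apply part (ii) with relative tolerance $\epsilon/2$ and an additive tolerance corresponding to $\epsilon\Delta/2$. This settles the case of a positive optimum.

If the optimum is zero, the returned hinge has error below $\Delta$, so its split admits an exact fit. That fit is found by linear programming, which takes linear time in fixed dimension (Megiddo (1984)). ∎

## 9 Why Fewer Programs Cannot Suffice

We place data on the coordinate axes, a device used by Auer, Herbster and Warmuth (1995) to produce many local minima.

**Proof of the Theorem, part (iii).** Let $n=N/d$. Take the points $\frac{k-1/2}{n}e_j$, for $1\le k\le n$ and $1\le j\le d$, all with label $1$. For a small $\beta>0$ depending only on $d$, consider the hinges

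$$s+\beta(u\cdot x-1)_+,\qquad u\in[2,3]^d,\quad|s|\le\tfrac12.$$

Their parameters lie in $\Theta$ and depend affinely on $(u,s)$.

Let $\bar E$ be the error when the grid on each axis is replaced by the uniform distribution on $[0,1]$. The derivative of the integrand has uniformly bounded variation, so the midpoint rule gives $|E-\bar E|\le C_0/n^2$ for a constant $C_0$. Replace $\epsilon$ by $\max\{\epsilon,C_0/n^2\}$, which only weakens the requirement on the array. It now suffices to prove a bound $\Omega(\epsilon^{-d/2})$, and we may assume $\epsilon\le1/20$.

Under the continuous distribution, $(u\cdot x-1)_+$ has mean

$$g(u)=\frac1d\sum_j\frac{(u_j-1)^2}{2u_j}$$

and a smooth variance $V(u)$. The Hessian of $g$ is at least $I/(27d)$. Put

$$s_0(u)=1-\beta g(u)-\sqrt{1-\beta^2V(u)},\qquad\chi(u,s)=s-s_0(u).$$

Then

$$\bar E=(1-s-\beta g)^2+\beta^2V=1-2\chi\sqrt{1-\beta^2V}+\chi^2.$$

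Fix $\beta$ so small that $|s_0|\le1/4$, $\sqrt{1-\beta^2V}\ge3/4$, and the Hessian of $-s_0$ is at least $2cI$ for some $c>0$. We then have $\bar E\ge1$ when $\chi\le0$, and $\bar E\le1-\chi$ when $0\le\chi\le1/4$. Also, for $\theta=(u,s)$, $\theta'=(u',s')$ and $0\le t\le1$,

$$\chi((1-t)\theta+t\theta')\le(1-t)\chi(\theta)+t\chi(\theta')-ct(1-t)|u-u'|^2. \tag{9.1}$$

Let $K_0$ be the compact convex set of these hinges with $\chi\le0$. Put $r=\sqrt{5\epsilon/c}$, and choose $\Omega(\epsilon^{-d/2})$ points $u^j\in[2,3]^d$ at mutual distance at least $4r$. Define

$$\theta^j=(u^j,s_0(u^j)+5\epsilon),\qquad K_j=\operatorname{conv}(K_0\cup\{\theta^j\}).$$

Since $E(\theta^j)\le1-4\epsilon$, a solution satisfying (3.1) on $K_j$ has $E\le1-2\epsilon$. On $K_0$ we have $E\ge1-\epsilon$. Such a solution therefore lies outside $K_0$.

Write it as $(u,s)=(1-t)\theta^0+t\theta^j$, with $\theta^0\in K_0$ and $t>0$. By (9.1),

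$$0<\chi(u,s)\le5t\epsilon-ct(1-t)|u^0-u^j|^2.$$

Thus $\chi(u,s)\le5\epsilon$ and $|u-u^j|\le r$.

Suppose that one program served both $K_j$ and $K_l$, with $j\ne l$. Let $\hat\theta_j$ and $\hat\theta_l$ be its minimizers there, labeled so that $G(\hat\theta_l)\le G(\hat\theta_j)$. Their $u$-coordinates are at least $2r$ apart. By (9.1), their midpoint has $\chi\le5\epsilon-cr^2=0$, so it lies in $K_0\subseteq K_j$.

By convexity the midpoint is feasible for the program and is also a minimizer on $K_j$. But it violates (3.1). Hence each $K_j$ needs its own program. ∎

## 10 Concluding Remarks

Up to logarithmic factors, an accurate array for hinge fitting needs $\min\{N^d,\epsilon^{-d/2}\}$ convex programs in the worst case. The array of Campi and Kumar thus has optimal order for exact fitting under convex side constraints, while for any fixed tolerances its growth with $N$ can be avoided entirely.

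The lower bound counts convex programs and is not a lower bound on running time. Our logarithmic factor has an exponent quadratic in $d$, which we have not tried to optimize. It remains open to determine that exponent, and to find the corresponding power of $\epsilon$ for maxima of three or more affine functions.

## References

ARORA, R., A. BASU, P. MIANJY, and A. MUKHERJEE (2018): "Understanding deep neural networks with rectified linear units." *ICLR*.

AUER, P., M. HERBSTER, and M. K. WARMUTH (1995): "Exponentially many local minima for single neurons." *NIPS*.

BREIMAN, L. (1993): "Hinging hyperplanes for regression, classification and function approximation." *IEEE Transactions on Information Theory*, **39**.

BUBECK, S. (2015): "Convex optimization: Algorithms and complexity." *Foundations and Trends in Machine Learning*, **8**.

CAMPI, M. and P. R. KUMAR: "Learning functional relationships in high dimensions: An assessment of perceptrons, neural networks, and other methodologies."

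CHAZELLE, B. and J. MATOUŠEK (1996): "On linear-time deterministic algorithms for optimization problems in fixed dimension." *Journal of Algorithms*, **21**.

CLARKSON, K. L. (1993): "A bound on local minima of arrangements that implies the upper bound theorem." *Discrete and Computational Geometry*, **10**.

CLARKSON, K. L. and P. W. SHOR (1989): "Applications of random sampling in computational geometry, II." *Discrete and Computational Geometry*, **4**.

DEY, S. S., G. WANG, and Y. XIE (2020): "An approximation algorithm for training one-node ReLU neural network." arXiv:1810.03592.

DIAKONIKOLAS, I., S. GOEL, S. KARMALKAR, A. R. KLIVANS, and M. SOLTANOLKOTABI (2020): "Approximation schemes for ReLU regression." *COLT*.

DUDLEY, R. M. (1974): "Metric entropy of some classes of sets with differentiable boundaries." *Journal of Approximation Theory*, **10**.

DUNAGAN, J. and S. VEMPALA (2004): "Optimal outlier removal in high-dimensional spaces." *Journal of Computer and System Sciences*, **68**.

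EDWARDS, M. and K. VARADARAJAN (2005): "No coreset, no cry: II." *FSTTCS*.

FROESE, V., C. HERTRICH, and R. NIEDERMEIER (2022): "The computational complexity of ReLU network training parameterized by data dimensionality." *Journal of Artificial Intelligence Research*, **74**.

GHOSH, A., A. PANANJADY, A. GUNTUBOYINA, and K. RAMCHANDRAN (2022): "Max-affine regression: Parameter estimation for Gaussian designs." *IEEE Transactions on Information Theory*, **68**.

GOEL, S., A. KLIVANS, P. MANURANGSI, and D. REICHMAN (2021): "Tight hardness results for training depth-2 ReLU networks." *ITCS*.

MEGIDDO, N. (1984): "Linear programming in linear time when the dimension is fixed." *Journal of the ACM*, **31**.

MYRISIOTIS, D. (2027): "The complexity of exactly training constant-size ReLU networks." arXiv:2612.42320.

PILANCI, M. and T. ERGEN (2020): "Neural networks are convex regularizers." *ICML*.

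SEIDEL, R. (1995): "The upper bound theorem for polytopes: An easy proof of its asymptotic version." *Computational Geometry*, **5**.

VAPNIK, V. N. and A. CHERVONENKIS (1971): "On the uniform convergence of relative frequencies of events to their probabilities." *Theory of Probability and its Applications*, **16**.

VARADARAJAN, K. and X. XIAO (2012): "A near-linear algorithm for projective clustering integer points." *SODA*.

WELZL, E. (1992): "On spanning trees with low crossing numbers." *Lecture Notes in Computer Science*, **594**.
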